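# The Worst-Case Privacy of Shuffling with Personalized Budgets, to Within $O(1/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling strengthens local differential privacy. For $n$ adaptive randomizers with personalized budgets $(\epsilon_i,\delta_i)$, Chen, Cao and Ge proposed an approximate Gaussian differential privacy (GDP) guarantee. Its error, $C/\sqrt n$, has the same order as the leakage it describes. We determine the worst-case $(\varepsilon,\delta)$ curve almost exactly, for every $n$ and every list of pure budgets. An explicit one-dimensional recursion gives a curve that one protocol attains. No protocol exceeds this curve once $\varepsilon$ and $\ln\delta$ are each shifted by at most $e^\varepsilon/n$, however small $\delta$ is. Nonzero $\delta_i$ add at most $11e^\varepsilon\max_i\delta_i$. Two Gaussian guarantees follow. One has the sharp parameter and a two-sided error $O(\log n/n)$ for bounded pure budgets. The other has no error term, and its optimal parameter can exceed the central limit parameter by an unbounded factor.

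## Introduction

In the shuffle model (Bittau et al. 2017; Cheu et al. 2019), a secret permutation separates locally randomized reports from their owners. The central guarantee is then much stronger than the local one (Erlingsson et al. 2019; Balle et al. 2019). For arbitrary adaptive randomizers with a common budget, the best established bound we know is the clone reduction of Feldman, McMillan and Talwar (2022), which Wang et al. (2023) analyze through $f$-DP. An erratum restricts the stronger reduction of Feldman, McMillan and Talwar (2023) to a class of randomizers.

Recent work treats one fixed randomizer. Su, Cheng and Wang (2025) compute the best decomposition bound, and Takagi and Liew (2026) analyze it in a moderate deviation range. Shvets (2026) gives expansions at $\varepsilon=O(n^{-1/2})$ for binary inputs, and observes that an error of order $n^{-1/2}$ is too coarse to certify privacy.

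Less is known for unequal budgets (Liu et al. 2023, 2024). For adaptive processes, Chen, Cao and Ge (2024) state the trade-off bound $G_{\mu_0}(\alpha+C/\sqrt{n-1})-C/\sqrt{n-1}$, with $C$ unspecified and
$$\mu_0^2=\frac{2}{\sum_i p_i-\max_i p_i},\qquad p_i=\frac{1-\delta_i}{1+e^{\epsilon_i}}.$$
None of these results identifies the worst case over randomizers. We make two contributions.

Firstly, we locate the whole worst-case curve at finite $n$ (Theorem 1). For pure budgets, our upper and lower bounds differ by a shift of at most $e^\varepsilon/n$. There is no restriction on the size of the budgets, on their spread, or on $\delta$.

Secondly, we derive both the approximate and the exact Gaussian guarantee. Theorem 2 replaces $\mu_0$ by the sharp parameter, which involves an arithmetic mean over the budgets instead of a harmonic one, and it has an explicit error. Theorem 3 finds the asymptotically least parameter for which GDP holds with no error. That parameter depends on exponentially small $\delta$, where Theorem 1 remains accurate.

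## Preliminaries

Write $x_+=\max(x,0)$ and $H_\gamma(P\|P')=\sum_z(P(z)-\gamma P'(z))_+$. We use discrete notation. For general outputs, read sums as integrals of densities with respect to the sum of the finitely many laws involved.

**Definition 1 (Differential Privacy).** A family of distributions is *$(\epsilon,\delta)$-close* if $H_{e^\epsilon}(P\|P')\le\delta$ for every ordered pair in it. It is *$\epsilon$-close* if this holds with $\delta=0$. A randomizer is $(\epsilon,\delta)$-LDP if its output laws are $(\epsilon,\delta)$-close. A mechanism is $(\varepsilon,\delta)$-DP if its laws on any two neighboring datasets, meaning datasets that differ in one record, are $(\varepsilon,\delta)$-close.

### Privacy Tools

The trade-off function $T(P,P')(\alpha)$ is the least type II error of a test with type I error at most $\alpha$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

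**Definition 2 (GDP; Dong, Roth and Su 2022).** A mechanism is $\mu$-GDP if $T\ge G_\mu$ on all neighboring datasets, where $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

The corresponding privacy curve is $\delta_\mu(\gamma)=\mathbb E(e^{\mu Z-\mu^2/2}-\gamma)_+$, where $\gamma=e^\varepsilon$. The Appendix lists three standard facts that we use.

## Privacy Analysis of Personalized Shuffling

Fix $n\ge2$ and budgets $\epsilon_i\in[0,\infty)$, $\delta_i\in[0,1]$. Put
$$L_i=e^{\epsilon_i},\quad K=\max_iL_i,\quad M=K-1,\quad \bar\delta=\frac1n\sum_i\delta_i,\quad \delta_{\max}=\max_i\delta_i .$$

### Privacy Amplification Effect

We use the model in Definition 6 of Chen, Cao and Ge (2024).

**Definition 3 (Shuffled Process).** Given $x_{1:n}$, a shuffled process $\mathcal A$ draws a uniform permutation $\pi$ and outputs $z_i=\mathcal R^{(i)}(z_{1:i-1},x_{\pi(i)})$ for $i=1,\dots,n$. Each $\mathcal R^{(i)}(z_{1:i-1},\cdot)$ is $(\epsilon_i,\delta_i)$-LDP. The *worst-case curve* is
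$$\Delta(\gamma)=\sup H_\gamma(\mathcal A(D_0)\|\mathcal A(D_1)),$$
where the supremum runs over all domains, processes and neighboring datasets.

Thus $\Delta(e^\varepsilon)$ is the least $\delta$ for which all these processes are $(\varepsilon,\delta)$-DP.

The *increment* of an $\epsilon$-close triple $(P_0,P_1,Q)$ is the random variable $X=(P_0(z)-\gamma P_1(z))/Q(z)$ with $z\sim Q$. Its mean is $1-\gamma$. This is the amplification variable of Balle et al. (2019), with a general reference law as in Su, Cheng and Wang (2025). With $L=e^\epsilon$, randomized response gives three such triples.

| | Randomized response | Values of the increment | Probabilities |
|---|---|---|---|
| $X^{(0)}$ | binary, $Q=P_0$ | $1-\gamma/L,\ \ 1-\gamma L$ | $(L,1)/(L+1)$ |
| $X^{(1)}$ | binary, $Q=P_1$ | $L-\gamma,\ \ 1/L-\gamma$ | $(1,L)/(L+1)$ |
| $X^{(2)}$ | ternary | $L-\gamma,\ \ 1-\gamma L,\ \ (1-\gamma)/L$ | $(1,1,L)/(L+2)$ |

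*Table 1: The three extremal increments.*

**Definition 4 (Recursion).** For $\gamma>0$, let $X_i^{(k)}$ be these variables with $L=L_i$, and set
$$V_n(s)=s_+,\qquad V_{i-1}(s)=\max_{k\in\{0,1,2\}}\mathbb E\,V_i(s+X_i^{(k)}),\qquad U(\gamma)=\frac{V_0(0)}n.\tag{1}$$

By induction, each $V_i$ is convex, nondecreasing and 1-Lipschitz, and $V_i(s)-s_+$ is bounded. The first lemma uses the staircase decomposition of Kairouz, Oh and Viswanath (2014).

**Lemma 1.** For $\gamma>0$ and convex $\psi$, the increment $X$ of any $\epsilon$-close triple satisfies $\mathbb E\psi(X)\le\max_k\mathbb E\psi(X^{(k)})$.

*Proof.* The case $L=1$ is trivial, so let $L>1$. The function $\Psi(p_0,p_1,q)=q\,\psi((p_0-\gamma p_1)/q)$ is positively homogeneous and subadditive, and $\mathbb E\psi(X)=\sum_z\Psi(P_0(z),P_1(z),Q(z))$.

Let $v_j\in\mathbb R^3$ have entry $L$ in place $j$ and $1$ elsewhere, and let $\bar v_j=(L+1)\mathbf 1-v_j$. Each vector $(P_0(z),P_1(z),Q(z))$ is a multiple of a point of $[1,L]^3$. It is therefore a nonnegative combination of these six vectors. Summing the coefficients over $z$ gives $w_j,\bar w_j\ge0$ with
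$$\mathbb E\psi(X)\le\sum_j\big(w_j\Psi(v_j)+\bar w_j\Psi(\bar v_j)\big),\qquad \sum_j(w_jv_j+\bar w_j\bar v_j)=\mathbf 1 .$$
The second identity forces $w_j-\bar w_j$ to be independent of $j$. Hence the weights split into five equally weighted families: the three pairs $\{v_j,\bar v_j\}$, the set $\{v_1,v_2,v_3\}$, and the set $\{\bar v_1,\bar v_2,\bar v_3\}$. Each family normalizes to a triple, and the bound is a convex combination of their five values.

Three of these triples are in Table 1. The increments of the other two take values among $L(1-\gamma)$, $(1-\gamma)/L$, $1-\gamma/L$ and $1/L-\gamma$. These numbers lie between the two values of $X^{(0)}$ if $\gamma\ge1$, and between those of $X^{(1)}$ if $\gamma\le1$. Among laws on an interval with a given mean, the law on the endpoints maximizes $\mathbb E\psi$. ∎

The next lemma handles $\delta_i>0$. For $k=2$ it follows from Kairouz, Oh and Viswanath (2015).

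**Lemma 2.** If $P_1,\dots,P_k$ are $(\epsilon,\delta)$-close and $\theta=\min\{1,(k-1)\delta\}$, then $P_j=(1-\theta)P_j'+\theta P_j''$ for distributions $P_j',P_j''$ such that the $P_j'$ are $\epsilon$-close.

*Proof.* Assume $\theta<1$. Put $p=\min_jP_j$ and $f_j=\min(P_j,Lp)$. Since $P_j-f_j\le\sum_{l\ne j}(P_j-LP_l)_+$, each $f_j$ has mass at least $1-\theta$. Move each $f_j$ linearly toward $p$ until its mass equals the least of these masses. The resulting functions lie between $p$ and $Lp$. Scale them down to mass $1-\theta$ and call them $(1-\theta)P_j'$. ∎

Our upper bound waits for one position whose output ignores its record. The following lemma shows that a single head start $h$ in (1) pays for the whole wait, however long it lasts.

**Lemma 3 (Head Start).** Let $1\le\gamma<L$ and $h\ge\min\{\gamma,L-\gamma\}$. Let $P_0,P_1$ be $\epsilon$-close, and put $q=\max(P_0,P_1)/L$ and $\beta=\sum_zq(z)$. Then $1/L\le\beta\le1$, and every convex nondecreasing $\psi$ satisfies
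$$\sum_zq(z)\,\psi\Big(\frac{P_0(z)-\gamma P_1(z)}{q(z)}-h\Big)+(1-\beta)\psi(0)\le\max_k\mathbb E\psi(X^{(k)}).$$

*Proof.* The range of $\beta$ follows from $P_0/L\le q\le P_0$. Put $a=L-\gamma$ and $a'=1-\gamma L$. Let $Y$ equal $(P_0(z)-\gamma P_1(z))/q(z)$ with probability $q(z)$, and $0$ with the remaining probability. Let $Y'=Y-h$ in the first case and $Y'=0$ in the second. The left side is $\mathbb E\psi(Y')$.

We have $Y'\le Y$, $Y\in[a',a]$ and $\mathbb EY=1-\gamma$. Also
$$\mathbb EY_+=H_\gamma(P_0\|P_1)\le\frac a{L+1},$$
as one sees by maximizing $x-\gamma y$ subject to $x\le Ly$ and $1-y\le L(1-x)$.

Put $\rho=a/(L-1)$. The vectors $\rho(L,1,1)$, $(1,L,1)$ and $(\gamma,1,L)$ sum to $(L+1+\rho)\mathbf 1$, so they normalize to an $\epsilon$-close triple. Its increment $X$ takes the values $a,a',0$ with probabilities $(\rho,1,L)/(L+1+\rho)$. By Lemma 1 and Fact 2, it suffices to prove
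$$\mathbb E(Y'-y)_+\le\mathbb E(X-y)_+\quad\text{for all } y.$$

For $y\le a'$, the left side is at most $1-\gamma-y$, which equals the right side. For $y\ge a$, both sides vanish. At $y=0$,
$$\mathbb E(Y')_+=\mathbb E(Y-h)_+\le\frac{(a-h)_+}{a}\,\mathbb EY_+\le\frac{(a-h)_+}{L+1}.$$
This is zero if $h\ge a$. Otherwise $h\ge\gamma$, and
$$a-(L+1)\,\mathbb EX_+=a-\frac{(L+1)\rho a}{L+1+\rho}=\frac{\rho(L\gamma-1)}{L+1+\rho}\le\gamma\le h,$$
so the inequality holds at $0$. On each of $[a',0]$ and $[0,a]$, the left side is convex and the right side is linear. The inequality therefore holds everywhere. ∎

**Theorem 1 (Worst-Case Privacy Curve).** Let $\gamma\ge1$ and $h=\min\{\gamma,(K-\gamma)_+\}$. Then
$$\max\{U(\gamma),\bar\delta\}\ \le\ \Delta(\gamma)\ \le\ \frac{V_0(h)}n+11\gamma\,\delta_{\max},\tag{2}$$
and
$$\frac{V_0(h)}n\ \le\ \Big(1+\frac hn\Big)\,U\Big(\frac{\gamma}{1+h/n}\Big).\tag{3}$$

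The proof is in the Appendix. For pure budgets, the upper bound is the attained curve $U$ with $\varepsilon$ and $\ln\delta$ each shifted by $\ln(1+h/n)\le e^\varepsilon/n$. For $n=10^4$ and $\varepsilon\le1/2$, this shift is below $1.7\cdot10^{-4}$, whatever the budgets and $\delta$.

The shift cannot be removed entirely. Take $n=3$, $L_i=2$ and $\gamma=1$. At $s=0,\frac12,1$, the even function $2V_i(s)-s$ equals $\frac23,\frac56,1$ for $i=2$ and $\frac89,1,\frac{11}9$ for $i=1$. This gives $U(1)=29/162$. Shuffled binary randomized response on $(0,1,0)$ and $(0,1,1)$ has total variation $30/162$.

We next extract closed forms. Define
$$\kappa(\epsilon)=(e^\epsilon-1)^2\max\Big\{\frac1{e^\epsilon},\frac2{e^\epsilon+2}\Big\},\qquad \mu^2=\frac1{n^2}\sum_{i=1}^n\kappa(\epsilon_i).$$

**Lemma 4.** Let $t=\gamma-1\ge0$ and $\sigma_i^2=\max_k\operatorname{Var}X_i^{(k)}$.

(a) We have $\kappa(\epsilon_i)\le\sigma_i^2\le\gamma^2\kappa(\epsilon_i)$ and $|X_i^{(k)}+t|\le\gamma M$. If $\gamma\le K$, then also $X_i^{(k)}+t\le M$.

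(b) If $\gamma\le2$ and $\nu^2=n^{-2}\sum_i\sigma_i^2$, then $|U(\gamma)-\mathbb E(\nu Z-t)_+|\le\frac Mn\big(1.6+\frac13\ln(n+1)\big)$.

This lemma is also proved in the Appendix.

**Theorem 2 (Sharp Gaussian Approximation).** Let $\eta=\frac Mn\big(7+\frac13\ln(n+1)\big)+22\delta_{\max}$.

(a) For all $\gamma\ge1$, we have $|\Delta(\gamma)-\delta_\mu(\gamma)|\le\eta$. In particular, every shuffled process satisfies $T\ge G_\mu-\eta$.

(b) Suppose $1<\gamma\le K$ and $\tau=\gamma-1-h/n>0$. With $w=\gamma^2\mu^2+M\tau/(3n)$,
$$\Delta(\gamma)\le\frac{w}{e\tau}\exp\Big(-\frac{\tau^2}{2w}\Big)+11\gamma\,\delta_{\max}.$$

*Proof.* (a) The claim is trivial if $M\ge n$, and it follows from (2) if $M=0$. Otherwise $0<\mu^2\le2M/n\le2$, because $\kappa(\epsilon)\le2(e^\epsilon-1)$.

First let $\gamma\le2$. Since $V_0$ is 1-Lipschitz and $h\le M$, Theorem 1 gives $0\le\Delta(\gamma)-U(\gamma)\le M/n+22\delta_{\max}$. Lemma 4(a) gives $\mu\le\nu\le\gamma\mu$, so
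$$0\le\mathbb E(\nu Z-t)_+-\mathbb E(\mu Z-t)_+=\int_\mu^\nu\varphi(t/y)\,dy\le t\mu\,\varphi\Big(\frac t{2\mu}\Big)\le2\varphi(1)\mu^2\le\frac Mn .$$
The variable $e^{\mu Z-\mu^2/2}-1-\mu Z$ has mean zero and variance $e^{\mu^2}-1-\mu^2$. Hence
$$|\delta_\mu(\gamma)-\mathbb E(\mu Z-t)_+|\le\tfrac12\sqrt{e^{\mu^2}-1-\mu^2}\le0.53\mu^2\le1.1M/n.\tag{4}$$
Adding Lemma 4(b) proves the claim for $\gamma\le2$, with $4.7$ in place of $7$.

For $\gamma>2$, both curves are nonnegative and nonincreasing. By (4) and $(x-1)_+\le x^2/4$, we have $\delta_\mu(2)\le0.78\mu^2\le1.6M/n$. The claim follows because $4.7+1.6\le7$. Fact 1 gives the trade-off bound.

(b) For $\lambda>0$ we have $s_+\le e^{\lambda s}/(e\lambda)$. Induction in (1) yields
$$V_0(h)\le\frac{e^{\lambda h}}{e\lambda}\prod_i\max_k\mathbb Ee^{\lambda X_i^{(k)}}.\tag{5}$$
By Lemma 4(a) and Fact 3, the product is at most $\exp\big(-\lambda nt+\frac{\lambda^2n^2\gamma^2\mu^2}{2(1-\lambda M/3)}\big)$ for $\lambda<3/M$. Take $\lambda=\tau/(nw)$ and apply (2). ∎

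We finally remove the error term. Let all $\delta_i=0$. Fix budgets $\epsilon_1,\dots,\epsilon_r$, not all zero, and use each at $n/r$ positions in any order. Put $\bar\kappa=\frac1r\sum_j\kappa(\epsilon_j)$. With the increments evaluated at $\gamma=e^\varepsilon$, define
$$\Lambda(\lambda,\varepsilon)=\frac1r\sum_{j=1}^r\ln\max_k\mathbb Ee^{\lambda X_j^{(k)}},\qquad I(\varepsilon)=\sup_{\lambda\ge0}\big(-\Lambda(\lambda,\varepsilon)\big).$$

**Theorem 3 (Optimal Exact GDP).** Let $\mu_n^*$ be the least number such that every shuffled process with these budgets is $\mu_n^*$-GDP. Then
$$\lim_{n\to\infty}n(\mu_n^*)^2=c^*:=\max\Big\{\bar\kappa,\ \sup_{0<\varepsilon\le\ln K}\frac{\varepsilon^2}{2I(\varepsilon)}\Big\}<\infty .$$

The proof is in the Appendix. The second term can dominate. For a common budget $\epsilon_0$ and $\gamma=K$, the increment $X^{(0)}$ vanishes with probability $K/(K+1)$, so $I(\epsilon_0)\le1/K$. Since $\bar\kappa<2K$, we get $c^*/\bar\kappa>\epsilon_0^2/4$. Even the sharp central limit parameter therefore need not be a valid GDP guarantee.

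### Comparison with Existing Results

Table 2 gives the limit of $\sqrt n$ times the Gaussian parameter for the four budget distributions of Chen, Cao and Ge, with $\delta_i=0$. The clone pair of Feldman, McMillan and Talwar (2022) must use the largest budget, and its central limit value is $2\sqrt K(K-1)/(K+1)$. All entries are evaluated from closed forms.

| Budgets | Chen, Cao and Ge | Clone pair | Theorem 2 |
|---|---|---|---|
| Uniform on $[0.01,1]$ | 2.30 | 1.52 | 0.61 |
| Uniform on $[0.01,2]$ | 2.66 | 4.14 | 1.51 |
| All $0.5$ | 2.30 | 0.63 | 0.51 |
| Half $0.5$, half $0.01$ | 2.14 | 0.63 | 0.36 |

*Table 2: Gaussian parameters. Smaller values mean stronger privacy.*

(i) For pure budgets, any bound valid for all processes in Definition 3 is at least $U$. It can therefore improve on Theorem 1 by no more than the shift in (3). Bounds for a specific randomizer can be smaller.

(ii) The parameter $\mu_0$ can also understate the leakage. Give half the positions budget $0$ and half budget $\ln K$. For $n\ge4$ we have $\mu_0^2\le16/n$, so the bound of Chen, Cao and Ge would imply $\Delta(1)\le(1.6+2C)/\sqrt{n-1}$. Theorem 2 gives $\sqrt n\,\Delta(1)\to\sqrt{\kappa(\ln K)/(4\pi)}$, which is unbounded in $K$. As a guarantee for the process, their bound thus fails for every $C$ independent of the budgets, and its error term cannot be neglected.

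(iii) Definition 3 attaches budgets to positions. Liu et al. (2023, 2024) attach them to users, which is a different model. In that model the budgets alone cannot guarantee amplification, since different users' randomizers may have disjoint ranges.

## Applications

### Privacy Accounting

One can evaluate (1) on a grid. Interpolate by chords, and extend with slope $0$ on the left and slope $1$ on the right. By the properties of $V_i$, each step overestimates, so the result is a valid upper bound in (2). A uniform grid of $N$ points takes $O(nN)$ operations for any list of budgets.

### Personalized Private Stochastic Gradient Descent

Consider one pass of SGD over shuffled records, where step $i$ releases an $\epsilon_i$-LDP gradient. This is a shuffled process. Theorem 3 has no error term, so it composes by Fact 1. For a repeated list of budgets, $k$ passes with fresh permutations are $\sqrt{k(c^*+o(1))/n}$-GDP, and the $o(1)$ term does not depend on $k$.

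## Conclusion and Future Work

For pure personalized budgets, an adaptive choice among three randomized responses is the worst case up to a shift of $e^\varepsilon/n$, at every $n$ and $\delta$. This determines both the central limit parameter and the exact GDP parameter asymptotically.

Two questions remain. We have not found the smallest possible shift. Also, for bounded $\varepsilon$, the term $11\gamma\delta_{\max}$ matches the lower bound $\bar\delta$ up to a constant only when $\delta_{\max}=O(\bar\delta)$. The remark after the proof of Theorem 1 narrows this gap.

## Appendix

### Standard Facts

**Fact 1 (Dong, Roth and Su 2022).** $G_\mu(\alpha)$ is the supremum over $\gamma\ge1$ of
$$\max\{0,\ 1-\delta_\mu(\gamma)-\gamma\alpha,\ (1-\delta_\mu(\gamma)-\alpha)/\gamma\}.$$
Consequently, if $H_\gamma\le\delta_\mu(\gamma)+\eta$ in both directions for all $\gamma\ge1$, then $T\ge G_\mu-\eta$. For $\eta=0$ the converse holds. The $k$-fold adaptive composition of $\mu$-GDP mechanisms is $\sqrt k\mu$-GDP.

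**Fact 2 (Shaked and Shanthikumar 2007).** If bounded variables satisfy $\mathbb E(Y-y)_+\le\mathbb E(X-y)_+$ for all $y$, then $\mathbb E\psi(Y)\le\mathbb E\psi(X)$ for every convex nondecreasing $\psi$.

**Fact 3 (Bernstein; see Boucheron, Lugosi and Massart 2013).** If $\mathbb E\xi=0$, $\xi\le M$ and $0<\lambda<3/M$, then $\ln\mathbb Ee^{\lambda\xi}\le\lambda^2\operatorname{Var}\xi/(2(1-\lambda M/3))$.

### Proof of Theorem 1

**Lower bounds.** Take $D_b=(x,\dots,x,x^b)$ with $x^0,x^1,x$ distinct. Let $s_i$ be the sum of the increments of the first $i$ outputs. At position $i$, send $x^0,x^1,x$ to the triple $(P_{0,i},P_{1,i},Q_i)$ that attains the maximum in (1) at $s_{i-1}$.

Let $\mathbb Q$ be the output law when all $n$ records equal $x$. Then $\mathcal A(D_b)$ has density $\frac1n\sum_iP_{b,i}(z_i)/Q_i(z_i)$ with respect to $\mathbb Q$. This identity is familiar from Girgis et al. (2021) and from random allocation (Feldman and Shenfeld 2025). It gives $H_\gamma=\frac1n\mathbb E_{\mathbb Q}(s_n)_+=U(\gamma)$ for every $\gamma>0$.

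Alternatively, let position $i$ output its input with probability $\delta_i$ and a blank otherwise. Then $x^0$ appears with probability $\bar\delta$ under $D_0$ and never under $D_1$.

**Upper bound.** We combine a blanket in the sense of Balle et al. (2019) with the swap of Erlingsson et al. (2019). The blanket is used only until its first success, and only at positions with $L_i>\gamma$. Lemma 3 pays for this.

Let $D_b=(x_1,\dots,x_{n-1},x^b)$, and call $x^b$ the target. Given the history, let $P_{b,i}$ and $Q_{i,u}$ be the laws at position $i$ on inputs $x^b$ and $x_u$. Dependence on $z_{1:i}$ is suppressed. Put $S=\{i:L_i>\gamma\}$.

*Step 1: searching for a pivot.* For $i\in S$, Lemma 2 gives an $\epsilon_i$-close pair $P'_{0,i},P'_{1,i}$, within total variation $\delta_i$ of $P_{0,i},P_{1,i}$ respectively. Let $q_i=\max(P'_{0,i},P'_{1,i})/L_i$, with mass $\beta_i\ge1/L_i$. For every $u$,
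$$\sum_{z_i}(q_i-Q_{i,u})_+\le\frac1{L_i}\sum_{b}\big(H_{L_i}(P_{b,i}\|Q_{i,u})+\delta_i\big)\le4\delta_i\beta_i .$$
The measure $(Q_{i,u}-q_i)_+$ has mass at least $1-\beta_i$. Scale it down to a measure $r_{i,u}$ of exactly that mass. Then $q_i+r_{i,u}$ is a distribution within total variation $4\delta_i\beta_i$ of $Q_{i,u}$.

Define a process $\mathcal A'$ that starts in a *searching* state. While searching, it treats each position $i\in S$ as follows.

- If the target is there, it draws $z_i$ from $P'_{b,i}$, sets $J=i$ and stops searching.
- If record $u$ is there, then with probability $q_i(z_i)$ it outputs $z_i$, sets $J=i$ and stops searching. With probability $r_{i,u}(z_i)$ it outputs $z_i$ and keeps searching.

In all other cases it acts like $\mathcal A$. We call $J$ the pivot, and set $J=\infty$ if the search never stops.

Couple $\mathcal A$ and $\mathcal A'$ using the same permutation, and couple their outputs maximally while they agree. At each position, the conditional probability of a first disagreement is at most $4\delta_{\max}$ times the conditional probability that the search stops there. The search stops at most once, so the output laws differ by at most $4\delta_{\max}$ in total variation. Replacing $\mathcal A$ by $\mathcal A'$ thus changes $H_\gamma$ by at most $4(1+\gamma)\delta_{\max}$. Revealing $J$ can only increase $H_\gamma$.

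If $J=\infty$, the target is at a position $i\notin S$. For a fixed permutation, only the factor $P_{b,i}$ then depends on $b$. Moreover $H_\gamma(P_{0,i}\|P_{1,i})\le\delta_i$, because $\gamma\ge L_i$. Averaging over permutations shows that $J=\infty$ contributes at most $\bar\delta$ to $H_\gamma$.

*Step 2: swapping with the pivot.* Fix $j\in S$, and let $F=[n]\setminus\{i\in S:i\le j\}$. When $J=j$, the target is at $j$ or at some $i\in F$. In the second case, exchange it with the record at $j$. In both cases we obtain a bijection $\sigma:[n]\setminus\{j\}\to[n-1]$. For each target position, this correspondence is one-to-one and onto.

Since $q_j$ does not depend on the record at $j$, the probability of $(z,J=j)$ under $D_b$ is
$$\frac1{n!}\sum_\sigma\ \prod_{i\in S,\,i<j}r_{i,\sigma(i)}\Big[P'_{b,j}\prod_{l\in F}Q_{l,\sigma(l)}+q_j\sum_{i\in F}P_{b,i}\prod_{l\in F\setminus\{i\}}Q_{l,\sigma(l)}\Big].\tag{6}$$
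Encode $\sigma$ by an ordering $(u_1,\dots,u_{n-1})$ of $[n-1]$, with $\sigma(i)=u_i$ for $i<j$ and $\sigma(i)=u_{i-1}$ for $i>j$. For a fixed ordering, let $d(z,j)$ be the summand in (6) for $b=0$ minus $\gamma$ times the summand for $b=1$. Put $W=\sum_{z,j}d(z,j)_+$. There are $(n-1)!$ orderings, so $J<\infty$ contributes at most $\frac1n\max W$ to $H_\gamma$.

*Step 3: bounding $W$.* Fix an ordering and set $u_n=u_1$. A *node* at depth $i$ consists of $z_{1:i}$ and either a pivot $j\le i$ or the label "searching". Give each node weights $(m,d)$, starting with $(1,0)$ at the root.

From a searching node, a position $i\in S$ creates two children for each $z_i$:
$$\big(mq_i,\ dq_i+m(P'_{0,i}-\gamma P'_{1,i})\big)\ \text{ with pivot } i,\qquad (mr_{i,u_i},\ dr_{i,u_i})\ \text{ searching}.$$
In every other case there is one child for each $z_i$, with the same label and weights
$$\big(mQ,\ dQ+m(P_{0,i}-\gamma P_{1,i})\big).$$
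Here $Q=Q_{i,u_i}$ for a searching node and $Q=Q_{i,u_{i-1}}$ otherwise. The weights $m$ sum to one at each depth. Expanding the products shows that a leaf with pivot $j$ has $d=d(z,j)$.

Let $\hat V_i(m,d)=mV_i(d/m)$ for $m>0$, with its limit $\hat V_i(0,d)=d_+$. This function is positively homogeneous and subadditive. It is also nondecreasing and 1-Lipschitz in $d$. Define the *potential* of a node as $\hat V_i(m,d+hm)$ if it is searching, and $\hat V_i(m,d)$ otherwise.

We claim that the children of a node at depth $i-1$ have total potential at most its own plus $2\gamma\delta_im$. For $m=0$ the potential is preserved. By homogeneity we may therefore take $m=1$.

For a searching node and $i\in S$, apply Lemma 3 with $\psi(y)=V_i(d+h+y)$. It bounds the children's total by $V_{i-1}(d+h)$, as required.

In the other cases, let $s=d+h$ if the node is searching and $s=d$ otherwise. The children's total is $\sum_{z_i}\hat V_i(Q,\,sQ+P_{0,i}-\gamma P_{1,i})$. Split the triple $(P_{0,i},P_{1,i},Q)$ by Lemma 2, with $\theta\le2\delta_i$. Apply Lemma 1 to the $\epsilon_i$-close part, and monotonicity and the Lipschitz property to the remainder. The total is at most
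$$(1-\theta)V_{i-1}(s)+\theta\,(V_i(s)+1).$$
Jensen's inequality gives $V_{i-1}(s)\ge V_i(s+1-\gamma)\ge V_i(s)+1-\gamma$. The total is thus at most $V_{i-1}(s)+2\gamma\delta_i$, which proves the claim.

The root has potential $V_0(h)$, and the leaves have total potential at least $W$. Hence $W\le V_0(h)+2\gamma n\bar\delta$. Combining the three steps gives
$$\Delta(\gamma)\le\frac{V_0(h)}n+(2\gamma+1)\bar\delta+4(1+\gamma)\delta_{\max},$$
which implies (2).

*Step 4: converting the head start.* Put $\omega=h/n$, and let $V_i'$ be the recursion at $\gamma'=\gamma/(1+\omega)$. If $(P_0,P_1,Q)$ is $\epsilon$-close, then so is $((P_0+\omega Q)/(1+\omega),P_1,Q)$. Let $X$ be the increment of the first triple at $\gamma$, and $X'$ that of the second at $\gamma'$. Then $X+\omega=(1+\omega)X'$. Lemma 1 and backward induction give
$$V_i\big(s+(n-i)\omega\big)\le(1+\omega)\,V_i'\big(s/(1+\omega)\big).$$
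The case $i=0$, $s=0$ is (3). ∎

**Remark.** The proof also works for any $S\subseteq\{i:L_i>\gamma\}$, if the contribution of $J=\infty$ is bounded by its probability. The last term of (2) then becomes
$$2\gamma\bar\delta+8\gamma\max_{i\in S}\delta_i+\prod_{i\in S}(1-1/L_i).$$
Suppose a fraction $p>0$ of the positions have $L_i>\gamma$, and keep those with $\delta_i\le2\bar\delta/p$. By Markov's inequality at least $pn/2$ remain. The term is then at most $18\gamma\bar\delta/p+e^{-pn/(2K)}$.

### Proof of Lemma 4

(a) For $k=0,1,2$, the values of $X^{(k)}+t$ are $L-1$ times
$$\{\gamma/L,\,-\gamma\},\qquad\{1,\,-1/L\},\qquad\{1,\,-\gamma,\,t/L\}.$$
The variances are $(L-1)^2$ times $\gamma^2/L$, $1/L$ and $(1+\gamma^2+t^2/L)/(L+2)$. The claims follow, using $2\le1+\gamma^2+t^2/L\le2\gamma^2$.

(b) We use Lindeberg's replacement method. Assume $M>0$, and put
$$B=2M,\qquad b_i^2=B^2+\sum_{j>i}\sigma_j^2,\qquad g_i(s)=\mathbb E\big(s-(n-i)t+b_iZ\big)_+ .$$
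Then $g_i''\ge0$, $|g_i'''|\le\varphi(1)/b_i^2$ and $g_{i-1}(s)=\mathbb Eg_i(s-t+\sigma_iZ)$.

Expand to second order about $s-t$. Since $g_i''\ge0$, the largest quadratic term among the three increments equals the Gaussian one. The third absolute moments of $X_i^{(k)}+t$ and $\sigma_iZ$ are at most $B\sigma_i^2$ and $1.6B\sigma_i^2$. Therefore
$$\Big|\max_k\mathbb Eg_i(s+X_i^{(k)})-g_{i-1}(s)\Big|\le\frac{2.6\,\varphi(1)}6\cdot\frac{B\sigma_i^2}{b_i^2}\le0.105\,B\log_2\frac{b_{i-1}^2}{b_i^2}.$$
The last step uses $x\le\log_2(1+x)$ on $[0,1]$. These errors sum to at most $0.105B\log_2(n+1)$.

Each step of (1) is nonexpansive in the supremum norm. Both $\|g_n-V_n\|_\infty$ and $|g_0(0)-n\mathbb E(\nu Z-t)_+|$ are at most $B/\sqrt{2\pi}\le0.4B$. Add the errors and divide by $n$. ∎

### Proof of Theorem 3

Fact 3 and Lemma 4(a) give $I(\varepsilon)\ge t^2/(2\gamma^2\bar\kappa+2Mt/3)$ for $0<\varepsilon\le\ln K$. Since $t\ge\varepsilon$, we have $c^*<\infty$. For any $y>0$, a change of measure gives $\delta_y(e^\varepsilon)=\mathbb E(1-e^{\varepsilon-yZ-y^2/2})_+$. Hence
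$$(1-e^{-y})\,\Phi(-\varepsilon/y-1)\le\delta_y(e^\varepsilon)\le\Phi(-\varepsilon/y+y/2).\tag{7}$$

**Upper bound.** Let $c>c^*$ and $y=\sqrt{c/n}$. Suppose that $\Delta(e^{\varepsilon_n})>\delta_y(e^{\varepsilon_n})$ for infinitely many $n$, with $\varepsilon_n\ge0$. Theorem 1 gives $\Delta(K)=0$, so $\varepsilon_n<\ln K$. Along a subsequence, one of three cases holds.

1. $\sqrt n\,\varepsilon_n\to x<\infty$. By Theorem 2(a) and (4), $\sqrt n\,\Delta\to\mathbb E(\sqrt{\bar\kappa}Z-x)_+$. In the same way $\sqrt n\,\delta_y\to\mathbb E(\sqrt cZ-x)_+$, which is larger.

2. $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. Theorem 2(b) gives $\sqrt n\,\Delta\le\exp(-(1+o(1))n\varepsilon_n^2/(2\bar\kappa))$. By (7), $\sqrt n\,\delta_y\ge\exp(-(1+o(1))n\varepsilon_n^2/(2c))$, which is eventually larger.

3. $\varepsilon_n\to\varepsilon>0$. Choose $\lambda>0$ with $-\Lambda(\lambda,\varepsilon)>\varepsilon^2/(2c)$. By (2), (5) and continuity, $\Delta\le e^{n\Lambda(\lambda,\varepsilon)+o(n)}$. By (7), $\delta_y\ge e^{-n\varepsilon^2/(2c)-o(n)}$, which is eventually larger.

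Each case is a contradiction. By Fact 1, $n(\mu_n^*)^2\le c$ for large $n$.

**Lower bound.** Let $0<c<c^*$. If $c<\bar\kappa$, then Theorem 2(a) at $\gamma=1$ excludes $\sqrt{c/n}$-GDP for large $n$. Otherwise choose $0<\varepsilon''<\varepsilon'<\varepsilon$ with $I(\varepsilon)<(\varepsilon'')^2/(2c)$.

Lowering $\gamma$ by $x$ raises every value in Table 1 by at least $x/K$ and leaves the probabilities unchanged. Thus
$$\Lambda(\lambda,\varepsilon')\ge-I(\varepsilon)+\lambda(e^\varepsilon-e^{\varepsilon'})/K\qquad(\lambda\ge0).$$
The convex function $\Lambda(\cdot,\varepsilon')$ has negative slope at $0$, so it attains its minimum at some $\lambda^*>0$.

For each budget, consider the maximizing indices $k$ at $\lambda^*$ with the smallest and the largest derivative. Using the former for all budgets gives the left derivative of $\Lambda$, which is at most $0$. Using the latter gives the right derivative, which is at least $0$. Let each position choose independently between the two, with a common probability that averages these derivatives to zero.

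Let $\Sigma$ be the sum of the resulting increments at $\varepsilon'$. Then $\mathbb Ee^{\lambda^*\Sigma}=e^{n\Lambda(\lambda^*,\varepsilon')}\ge e^{-nI(\varepsilon)}$. Under the law tilted by $e^{\lambda^*\Sigma}$, the summands are independent and bounded, and $\Sigma$ has mean zero. Chebyshev's inequality under that law gives, for large $n$,
$$\mathbb P(|\Sigma|\le n^{2/3})\ge\tfrac12\exp\big(-nI(\varepsilon)-\lambda^*n^{2/3}\big).$$
On this event, the sum of the same increments at $\varepsilon''$ is at least a positive constant times $n$. The maxima in (1) dominate these random choices, so
$$\Delta(e^{\varepsilon''})\ge U(e^{\varepsilon''})\ge e^{-nI(\varepsilon)-o(n)}.$$
By (7), this exceeds $\delta_{\sqrt{c/n}}(e^{\varepsilon''})$ for large $n$. Hence $n(\mu_n^*)^2>c$ for large $n$. ∎
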